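\documentclass[12pt]{report}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\XF}{\mathbf{XF}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\CLTL}{\mathrm{CLTL}}
\newcommand{\CLRV}{\mathrm{CLRV}^{\mathrm{XF}}}
\newcommand{\CLRVP}{\mathrm{CLRV}^{\mathrm{XF},\mathrm{XF}^{-1}}}
\newcommand{\Tow}{\mathrm{Tow}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Out}{\mathrm{Out}}

\title{LTL with Local and Remote Data Constraints\\ Can Be Undecidable without Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

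\begin{document}
\maketitle

\chapter*{Abstract}

Constraint LTL compares data values at nearby positions, and the Temporal Logic of Repeating Values tests whether a value occurs again. Bhaskar proved that their combination is decidable over dense, open orders when the two logics use disjoint sets of variables. We show that this theorem cannot be extended to all constraint systems over which constraint LTL is decidable.

Our example consists of the nonnegative rational intervals shorter than 1, with comparisons of endpoints and a predicate for the towers of twos. Over this system constraint LTL is decidable. The combined logic, with no interaction between the two sets of variables, is $\Sigma^0_1$-complete. It is $\Sigma^1_1$-complete if repetitions in the past can also be tested. Both lower bounds need only one local variable. The first is optimal: over every infinite constraint system with equality and decidable constraint LTL, satisfiability of the combined logic with future repetitions is in $\Sigma^0_1$.

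\tableofcontents

\chapter{Introduction}

Linear Temporal Logic (LTL) describes sequences of truth values. To describe sequences of data, one replaces its propositions by constraints on variables that range over an infinite set. In constraint LTL, written $\CLTL(\D)$, the constraints use the relations of a structure $\D$ and reach a fixed number of positions ahead \cite{DD07}. In the Temporal Logic of Repeating Values, $\CLTL^{\mathrm{XF}}$, they use only equality, but they can reach arbitrarily far: $x\approx\XF y$ says that the present value of $x$ is some later value of $y$ \cite{DDG12}.

Bhaskar \cite{Bha20} combined the two logics by dividing the variables into local and remote ones. The constraints of $\CLTL(\D)$ apply to the local variables and those of $\CLTL^{\mathrm{XF}}$ to the remote ones. He proved that the resulting logic $\CLRV(\D)$ is decidable when $\D$ is a dense, open order. He also observed that it stays decidable with past remote constraints, which give the logic $\CLRVP(\D)$, and that the latter becomes undecidable once a local variable may be compared with a remote one.

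His decidability proof treats the two kinds of variables independently, and uses the order only to realize the local half of a symbolic model. This suggests a much more general theorem: that $\CLRV(\D)$ is decidable whenever $\CLTL(\D)$ is. We show that this is false.

Let $\T$ be the system of nonnegative rational intervals of length less than 1, in which one can compare endpoints and test whether a left endpoint is one of the numbers $2,\,2^2,\,2^{2^2},\dots$. We prove the following about satisfiability over infinite sequences.
\begin{enumerate}
\item $\CLTL(\T)$ is decidable (Theorem~\ref{thm:dec}).
\item $\CLRV(\T)$ is $\Sigma^0_1$-hard, even with one local variable (Theorem~\ref{thm:future}).
\item $\CLRVP(\T)$ is $\Sigma^1_1$-complete, even with one local variable (Theorem~\ref{thm:past}).
\item If $\D$ is any infinite constraint system with equality for which $\CLTL(\D)$ is decidable, then $\CLRV(\D)$ is in $\Sigma^0_1$ (Theorem~\ref{thm:re}). So no example can improve on the second result.
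\end{enumerate}

The reason is that the two kinds of variables, although they share no values, share the positions of the model. A chain of short intervals needs many steps to get from one tower to the next, so local constraints can bound the length of a stretch of the model from below. Remote constraints can simulate counters without zero tests, and so bound that length from above. When the two bounds coincide, the counters have no slack, and zero tests come for free.

Most of the work goes into the first result. The towers are so far apart that a formula of $\CLTL(\T)$ which manages to cross the distance between two large towers must contain a loop that would let it cross any distance. Repeating such a loop may use up further towers and create longer distances to be crossed elsewhere, so we have to show that all the repetitions can be carried out together.

\medskip\noindent\textbf{Earlier work.}
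Decidability transfers to many combinations of logics with disjoint vocabularies, such as fusions of modal and description logics \cite{BLSW02}. Failures of transfer are known for first-order theories \cite{BGNRZ06} and for one-variable first-order modal logics with equality \cite{KSW26}. We know of no earlier failure for constraint LTL with repeating values. The undecidability results in \cite{Bha20}, and the one for non-local constraints over the integers in \cite{CKL16}, apply order tests and remote tests to the same values. On the positive side, LTL with Allen's interval relations is decidable \cite{BC02}, and so are register automata over suitably effective linear orders with unary predicates \cite{ST11}. Neither result allows a bound on the lengths of intervals.

Several of our tools are borrowed. We use the regions of Alur and Dill \cite{AD94}. The pumping argument follows the spirit of the work on distance automata \cite{Has82,Sim94} and on automata with unboundedness conditions \cite{BC06}, and our use of cuts is related to the sequential flows of \cite{CFO20}. The new difficulty is that the amount of pumping depends on register values which the pumping itself changes. In the lower bounds, weak computation of $2^n$ is classical \cite{MM81}, and the idea of validating zero tests by forcing a weak computation to attain its maximum is familiar from \cite{CLLLM21}. The encoding of counters by repeated values is as in \cite{DFP16}.

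\medskip\noindent\textbf{Outline.}
Chapter 2 defines the logics and the system $\T$. Chapter 3 proves that $\CLTL(\T)$ is decidable. Chapter 4, which can be read independently, proves the two lower bounds and the general upper bound. The Conclusion lists some questions that remain.

\chapter{Preliminaries}

\section{Constraint LTL}

A \emph{constraint system} $\D$ is a set $D$ with finitely many relations. We always assume that $D$ is infinite and that equality, written $\approx$, is one of the relations. The formulae of $\CLTL(\D)$ are given by
\[
\phi ::= R(\X^{i_1}z_1,\dots,\X^{i_a}z_a)\mid \phi\wedge\phi\mid\neg\phi\mid\X\phi\mid\phi\,\mathbf{U}\,\phi ,
\]
where $R$ is a relation of $\D$. A model is an infinite sequence $\sigma$ of valuations of the variables in $D$. At position $t$, the term $\X^iz$ denotes $\sigma(t+i)(z)$. The connectives, and the derived operators $\mathbf F$ and $\G$, have their usual meaning. A formula is \emph{satisfiable} if it holds at position 0 of some model. We also call positions \emph{times}, and call a pair of consecutive times a \emph{step}.

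The \emph{trace} of a model, with respect to a finite set of atomic formulae, is the $\omega$-word that lists the atomic formulae true at each position. We use the effective translations of LTL, with or without past operators, and of monadic second-order logic into B\"uchi automata. Conversely, a run of a B\"uchi automaton can be described in $\CLTL(\D)$: take a fresh variable $o$ and a fresh variable for each state, and let equality with $o$ indicate the current state. This gives the following.

\begin{lemma}\label{lem:buchi}
If $\CLTL(\D)$ is decidable, then it is decidable whether a given B\"uchi automaton accepts the trace of some model.
\end{lemma}

We need one result from the literature on constraint LTL.

\begin{theorem}[{\cite[Sections 6 and 7]{DD07}}]\label{thm:nat}
Satisfiability of $\CLTL((\N,<,\approx))$ is decidable.
\end{theorem}

We may also use the constant 0 here. Indeed, one can add a variable that never changes and never exceeds the others, and subtract its value from all values.

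\section{Local and Remote Constraints}

Divide the variables into \emph{local} and \emph{remote} ones. The atomic formulae of $\CLRV(\D)$ are those of $\CLTL(\D)$ on local variables, together with $x\approx\X^iy$ and $x\approx\XF y$ for remote $x,y$. Its connectives are those of LTL with past operators. The logic $\CLRVP(\D)$ also has $x\approx\XF^{-1}y$ for remote $x,y$. The meaning is:
\begin{itemize}
\item $\sigma,t\models x\approx\XF y$ iff $\sigma(t)(x)=\sigma(t')(y)$ for some $t'>t$;
\item $\sigma,t\models x\approx\XF^{-1}y$ iff $\sigma(t)(x)=\sigma(t')(y)$ for some $t'<t$.
\end{itemize}
No atomic formula mentions variables of both kinds. For $\D=(D,<,\approx)$ these are the logics of \cite{Bha20}.

\section{The Constraint System $\T$}

Let $p_0=2$ and $p_{n+1}=2^{p_n}$, and let $P=\{p_0,p_1,\dots\}$ be the set of \emph{towers}. The domain of $\T$ is
\[
\{\,[a,b] : a,b\in\Q,\ 0\le a<b<a+1\,\}.
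\]
Write $I^-$ and $I^+$ for the endpoints of $I$. The relations of $\T$ are equality, the four comparisons $I^{\pm}<J^{\pm}$, and the predicate $\Tow(I)$, which holds iff $I^-\in P$.

Boolean combinations of the comparisons give all of Allen's relations. They also give the lexicographic order on intervals, which is dense and has no endpoints. So $\T$ expands one of the orders covered by Bhaskar's theorem.

\chapter{Decidability of $\CLTL(\T)$}

\section{Introduction}

\begin{problem}
Given a $\CLTL(\T)$ formula $\phi$, does it have a model?
\end{problem}

Over the integers, one solves this problem by looking for a model with an ultimately periodic trace \cite{DD07}. That is not possible here. The formula $\G(z^+=(\X z)^-)\wedge\G\mathbf F\,\Tow(z)$ is satisfiable, but in each of its models the number of steps between consecutive visits to towers tends to infinity.

We proceed in two stages. First we replace models by \emph{sketches}, which contain no large distances. They contain instead certain time intervals that must be long enough. Then we show how to decide whether those intervals can be made long enough.

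By adding variables that copy later values, we may assume that the atomic formulae of $\phi$ look at most one step ahead. We also replace $\phi$ by $\X\phi$. Then, if $\phi$ has a model, it has one whose first valuation lies below 1.

Let $k$ be twice the number of variables. A valuation is a tuple $a$ of $k$ nonnegative rationals with $a_{2i-1}<a_{2i}<a_{2i-1}+1$ for all $i$. We call such a tuple \emph{short}. A \emph{point} is a pair $(t,i)$ of a time and a coordinate. Two points are \emph{neighbours} if their times differ by at most 1. A \emph{link} is a pair of points $((t,2i-1),(t,2i))$; these are its \emph{lower} and \emph{upper} ends.

The \emph{pattern} of a model records the order ($<$, $=$ or $>$) between any two neighbours. It also records which points are \emph{marked}, that is, have their value in $P$. We regard it as an $\omega$-word over a finite alphabet. From $\phi$ we compute a B\"uchi automaton $\mathcal B$ that accepts the pattern of a model iff the model satisfies $\phi$.

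\section{Sketches}

Fix $h\ge1$, to be chosen later, and put $\pi_j=p_{h+j}$. A \emph{sketch} has four components. The first three are as follows.
\begin{enumerate}[(S1)]
\item A word accepted by $\mathcal B$, called the pattern of the sketch. Comparisons between points refer to this word.
\item A \emph{shadow} $\eta$, which is a sequence of short tuples with entries in $[0,\pi_0+1)$ that orders neighbours as the pattern does. A point $v$ is \emph{low} if $\eta(v)\le\pi_0$, and \emph{high} otherwise. A low point is marked iff $\eta(v)\in P$. All points at time 0 are low.
\item For each high point $v$, a \emph{cell} $(\lo(v),\hi(v))\in\N^2$ with $\lo(v)\le\hi(v)$ and $\hi(v)\ge1$. We have $\lo(v)=\hi(v)$ iff $v$ is marked. A cell with two different entries is a \emph{gap}. We require:
\begin{itemize}
\item Equal high neighbours have the same cell.
\item If $u<v$ are high neighbours, then either they have the same gap, or they have different cells and $\hi(u)\le\lo(v)$. In the second case, $\hi(u)=\lo(v)$ if $(u,v)$ is a link.
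\item If $(u,v)$ is a link with $u$ low and $v$ high, then $\lo(v)=0$.
\end{itemize}
\end{enumerate}
A point with gap $(i,j)$ is meant to lie between $\pi_i$ and $\pi_j$. We do not require $j=i+1$, since our automata will only be able to compare numbers.

The fourth component explains how the points of a gap can be spread over this long distance while all links stay short. Fix a gap $g$, and call a point with cell $g$ a \emph{$g$-point}. An \emph{episode} of $g$ is a maximal interval of times at each of which there is a $g$-point, extended by the time just before it and, if it is finite, the time just after it.

Let $J$ be an interval of times within an episode. A \emph{cut} on $J$ is a map $\chi$ from the $g$-points with times in $J$ to $\{0,1\}$ such that:
\begin{enumerate}[(C1)]
\item $\chi(u)\le\chi(v)$ for neighbours $u\le v$;
\item if exactly one end of a link is a $g$-point, then $\chi$ is 1 there if it is the lower end, and 0 if it is the upper end.
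\end{enumerate}
The \emph{start} and \emph{end} of a cut are its restrictions to the first and last times of $J$. There is no end if $J$ is infinite.

We define certificates on intervals with at least one step, together with their starts and ends, by induction on a rank $r$.
\begin{itemize}
\item A \emph{certificate of rank 0} is a cut that takes equal values at the two ends of every link between $g$-points.
\item A \emph{switch of rank $r\ge1$ and size $n\ge2$} has times $s_0<\dots<s_n$. On each interval $[s_{i-1},s_i]$ it has two certificates $A_i,B_i$ of rank $r-1$ and a cut $C_i$. The end of $A_i$ is the start of $A_{i+1}$, and the end of $B_i$ is the start of $B_{i+1}$. The cut $C_i$ has the start of $A_i$ and the end of $B_i$. The switch has the start of $A_1$ and the end of $B_n$.
\item A \emph{certificate of rank $r\ge1$} is a finite or infinite concatenation of certificates of rank $r-1$ and switches of rank $r$, in which the end of each is the start of the next.
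\end{itemize}
The switches of a certificate include those nested at any depth inside it. We can now complete the definition of a sketch.
\begin{enumerate}[(S1)]
\setcounter{enumi}{3}
\item A certificate of rank $k$ on each episode of each gap.
\end{enumerate}

\begin{lemma}\label{lem:sound}
Suppose that there is a sketch in which, for every gap $(i,j)$, all switches have size at least $2k\pi_j$. Then $\phi$ is satisfiable.
\end{lemma}

\begin{proof}
We first claim that a certificate of rank $r$, all of whose switches have size at least $n$, yields a map $\chi$ into $[0,1]\cap\Q$ with the following properties. It satisfies (C1) and (C2), it has the same start and end as the certificate, and $\chi(v)-\chi(u)\le r/n$ for every link $(u,v)$ between $g$-points.

This is clear for rank 0. The properties survive concatenation, because any two neighbours lie in a common component. For a switch of size $n'\ge n$, replace $A_i$ and $B_i$ by the maps given by induction, and put
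\[
\chi=\frac{(n'-i)A_i+C_i+(i-1)B_i}{n'}\qquad\text{on }[s_{i-1},s_i].
\]
At time $s_i$ with $0<i<n'$, both definitions give $((n'-i)A_i+iB_i)/n'$. The start and end are as required. Conditions (C1) and (C2) are preserved by convex combinations, and the difference along a link is at most $(r-1)/n+1/n'\le r/n$. This proves the claim.

Apply it to every episode. For the gap $(i,j)$, the difference along a link is at most $1/(2\pi_j)$. Define $\val(v)=\eta(v)$ if $v$ is low, and $\val(v)=\pi_{\hi(v)}$ if $v$ is high and marked. If $v$ has gap $(i,j)$, define
\[
\val(v)=\pi_i+\tfrac12\Big(\big\lfloor(2\pi_j-2\pi_i-1)\,\chi(v)\big\rfloor+\eta(v)-\pi_0\Big).
\]
Since $0<\eta(v)-\pi_0<1$, this value lies strictly between $\pi_i$ and $\pi_j$ and is not an integer. So exactly the marked points have values in $P$. Neighbours with the same gap are ordered correctly by (C1) and (S2). All other neighbours are ordered correctly by (S2) and (S3).

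It remains to check that every link $(u,v)$ has length less than 1.
\begin{itemize}
\item If both ends are low, this holds by (S2).
\item If only $u$ is low, then $\lo(v)=0$, so $v$ is unmarked and $\chi(v)=0$. Hence $\val(v)<\eta(v)<\val(u)+1$.
\item If the ends have the same gap, the two floors differ by at most 1 and the two shadows by less than 1.
\item Otherwise $\hi(u)=\lo(v)=j$ for some $j$. Either $u$ is marked or $\chi(u)=1$, so $\val(u)>\pi_j-\frac12$. Likewise $\val(v)<\pi_j+\frac12$.
\end{itemize}
Thus $\val$ is a model, and its pattern is accepted by $\mathcal B$.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $n_1,n_2,\dots$ be integers with $n_j\ge2$ and $(n_j+3)^k\le\pi_j-\pi_{j-1}-2$. If $\phi$ is satisfiable, then there is a sketch in which every gap has the form $(j-1,j)$ and all switches for $(j-1,j)$ have size $n_j$.
\end{lemma}

\begin{proof}
Take a model $\val$ of $\phi$ whose first valuation lies below 1, and use its pattern. For the shadow, keep the values up to $\pi_0$ and replace a larger value $\pi_0+d$ by $\pi_0+d/(1+d)$. This map is strictly increasing and does not increase distances, so (S2) holds. For a high point $v$, let $\pi_{\lo(v)}$ and $\pi_{\hi(v)}$ be the nearest towers weakly below and weakly above $\val(v)$. Then (S3) holds, since a link contains at most one tower.

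Fix an episode of the gap $(j-1,j)$ and put $n=n_j$. A \emph{window} is an open subinterval of $(\pi_{j-1}+1,\pi_j-1)$. A number $\theta$ in a window defines a cut, which is 1 exactly at the points with value above $\theta$. Condition (C2) holds because links are short. At a time when a window contains no point, all its numbers define the same cut, which we call the cut of the window. We prove the following by induction on $r$.

\medskip\noindent\emph{Claim.} Let $W$ be a window of length $(n+3)^r$, and let $J$ be a subinterval of the episode with at least one step. Suppose that $W$ contains at most $r$ points at each time of $J$, and none at the endpoints of $J$. Then there is a certificate of rank $r$ on $J$, with all switches of size $n$, whose start and end (if any) are the cuts of $W$.

\medskip
The case $r=k$, with $J$ the whole episode, gives the lemma. If $r=0$, then $W$ has length 1 and is always empty. No link can straddle it, so its cut is a certificate of rank 0.

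Let $r\ge1$. Divide $W$ into $n+3$ windows of equal length, named from bottom to top
\[
L,\ Y_0,\ Y_1,\ \dots,\ Y_n,\ U .
\]
Call one of them \emph{full} at a time when it contains $r$ points. The rest of $W$ is then empty. By induction, we obtain a certificate of rank $r-1$ from any of these windows, on any interval during which it is never full and at whose endpoints it is empty. We call this \emph{following} the window.

A \emph{stop} is an endpoint of $J$ or a time at which $L$ or $U$ is full. At a stop, the windows that are not full are all empty and all have the same cut. It suffices to connect these cuts at consecutive stops $t<t'$. If $J$ is infinite and has a last stop, we follow from there whichever of $L$ and $U$ is empty at that stop.

If $L$ is full at neither $t$ nor $t'$, we follow $L$, and similarly for $U$. By symmetry, we may assume that $L$ is full at $t$ and $U$ is full at $t'$. Put $s_{-1}=t$. For $i=0,\dots,n$, let $s_i$ be the first time strictly between $s_{i-1}$ and $t'$ at which $Y_i$ is full.

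Suppose that $s_i$ is the first of these times that does not exist. Follow $U$ from $t$ to $s_{i-1}$, which is vacuous if $i=0$, and then follow $Y_i$ until $t'$. The two parts fit, because at time $s_{i-1}$ all points of $W$ lie below $Y_i$.

Suppose instead that $s_0,\dots,s_n$ all exist. Follow $U$ from $t$ to $s_0$, and follow $L$ from $s_n$ to $t'$. Between them insert a switch, in which $A_i$ follows $U$, $B_i$ follows $L$, and $C_i$ is the cut defined by the common endpoint of $Y_{i-1}$ and $Y_i$. At time $s_{i-1}$ all points of $W$ are in $Y_{i-1}$, so $C_i$ agrees with the cut of $U$. At time $s_i$ they are all in $Y_i$, so $C_i$ agrees with the cut of $L$. This proves the claim.
\end{proof}

\section{Task Automata}

A \emph{task automaton} has finitely many states, some initial and some accepting, and $m$ registers over $\N$. Each transition has a guard, which is a Boolean combination of order comparisons among 0 and the old and new register values. Runs are infinite and start with arbitrary register values. They are accepting if they visit accepting states infinitely often.

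The automaton also has $\kappa\le m$ \emph{tracks}. For each track $c$ there is a set of states in which $c$ is \emph{busy}, and a subset of those in which $c$ \emph{ticks}. A \emph{task} of $c$ is a maximal interval of times at which $c$ is busy. We consider only automata in whose accepting runs every task is finite and register $c$ is constant during each task of $c$. This constant is the \emph{level} of the task. For $G:\N\to\N$, an accepting run is \emph{$G$-good} if every task of level $\ell$ contains at least $G(\ell)$ ticks of its track.

We shall show that if polynomially many ticks are possible, then any number is possible, and that a decidable property lies between these two conditions.

Take an accepting run, and split each task into two nonempty intervals, its first and second \emph{halves}. The \emph{phase} of a track at a given time is 1 or 2 according to the half, and 0 if the track is not busy. A \emph{loop} of track $c$ consists of times $t_0<t_1<t_2<t_3$ in one half of a task of $c$, of level $\ell$ say, that satisfy the conditions below. Here $r^0,\dots,r^3$ are the register tuples at these times.
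\begin{enumerate}[(L1)]
\item The state and the phases of all tracks are the same at $t_1$ and $t_2$.
\item Track $c$ ticks strictly between $t_1$ and $t_2$.
\item The six pairs $(r^a,r^b)$ with $a<b$ have the same order type. Each register either has the same value at all four times, or exceeds $\ell$ at all four times.
\end{enumerate}
The loop has \emph{span} $[t_0,t_3]$, \emph{interior} $(t_0,t_3)$, and three \emph{pieces} $[t_0,t_1]$, $[t_1,t_2]$, $[t_2,t_3]$.

Two loops are \emph{compatible} if their spans share at most one time, or if one lies within a piece of the other. The \emph{depth} of a family of pairwise compatible loops is the largest number of loops in a nested chain. If the depth is finite, every loop lies in a \emph{maximal} one. Two consecutive times cannot be interior to different maximal loops.

A \emph{scheme} is an accepting run with a splitting of its tasks and a family of pairwise compatible loops, such that every half contains exactly one loop of its own track. Its depth is at most $\kappa$.

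\begin{lemma}\label{lem:scheme}
It is decidable whether a task automaton has a scheme.
\end{lemma}

\begin{proof}
Guess the halves and the four times of each loop along the run. Compatibility, (L1) and (L2) are $\omega$-regular properties of the states and these guesses. To check (L3), give each track $3m$ additional registers that store $r^0,r^1,r^2$. The result is a B\"uchi automaton with registers over $(\N,<,0)$. Its emptiness is decidable by Lemma~\ref{lem:buchi} and Theorem~\ref{thm:nat}.
\end{proof}

\begin{lemma}\label{lem:extract}
From $m$ and $\kappa$ one can compute a number $e$ with the following property. If a task automaton with $q$ states, $m$ registers and $\kappa$ tracks has a $G$-good run for $G(\ell)=(q(\ell+2))^e$, then it has a scheme.
\end{lemma}

\begin{proof}
We begin with a claim about the positions of loops. Let $F$ be a family of pairwise compatible loops of depth at most $d$. Let $H$ be a finite interval containing at least $(3M)^{d+1}$ ticks of some track. Then $H$ contains $M$ times, with a tick strictly between any two, such that any four of them are compatible with every loop of $F$.

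We use induction on $d$. Suppose that a piece of a maximal loop contains at least $(3M)^d$ of the ticks. Then we apply the induction hypothesis to the part of $H$ in this piece and to the loops inside the piece.

Otherwise, every maximal loop spans at most $3(3M)^d-3$ of the ticks. This includes the case $d=0$, where $F$ is empty. Take $M$ disjoint groups of $3(3M)^d$ consecutive ticks. After removing the first and last ticks of a group, the remaining ones do not fit in one maximal loop. So some time strictly between the first and last ticks of the group is interior to no loop of $F$. Choosing one such time for each group proves the claim.

By Ramsey's theorem, we can compute $R$ such that among any $R$ register tuples, listed in order, there are four whose six pairs have the same order type. For a level $\ell$ put $M=Rq\,3^\kappa(\ell+2)^m$. Choose $e$ so that $(q(\ell+2))^e\ge2(3M)^\kappa$ for all $q\ge1$ and $\ell\ge0$.

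Split each task of the given run so that both halves have at least $(3M)^\kappa$ ticks. Choose the loops track by track. When we reach a track, the loops already chosen have depth less than $\kappa$, so the claim gives $M$ times in each half. Colour each of these times by the state, the phases, and the numbers $\min(r_i,\ell+1)$, where $r_1,\dots,r_m$ are the register values. Some $R$ times have the same colour, and four of those form a loop. Loops of the same track lie in disjoint halves, so they are compatible with each other.
\end{proof}

For the converse we repeat the middle pieces of loops, which requires room for new register values. Say that a pair of tuples \emph{stretches} to another pair if some strictly increasing map $\N\to\N$ that fixes 0 takes the first pair to the second. Applying such a map to a segment of a run preserves all guards.

Given a nondecreasing function $G:\N\to\N\setminus\{0\}$, define
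\begin{equation}\label{eq:s}
s(0)=0,\qquad s(x+1)=s(x)+m\,x\,G(s(x))+1 .
\end{equation}

\begin{lemma}\label{lem:repeat}
For a loop of level $\ell$, put $N=G(s(\ell))$. There are tuples $b^0,\dots,b^N$ such that
\begin{itemize}
\item $(r^0,r^1)$ stretches to $(s(r^0),b^0)$;
\item $(r^1,r^2)$ stretches to $(b^{a-1},b^a)$ for $1\le a\le N$;
\item $(r^2,r^3)$ stretches to $(b^N,s(r^3))$.
\end{itemize}
\end{lemma}

\begin{proof}
By (L3), the comparison between $r^a_i$ and $r^b_j$ depends only on $i$, $j$ and the comparison between $a$ and $b$. So each register is constant, rising or falling over the four times. Its \emph{range} is the least interval containing its four values.

Suppose that the ranges of $i$ and $j$ meet and that $r^0_i<r^0_j$. Then $r^a_j\le r^b_i$ for some $a\ne b$. If $a<b$, we get
\[
r^0_i<r^0_j\le r^1_i<r^1_j\le r^2_i .
\]
Hence both registers rise, and each value of either one is below all later values of the other. If $a>b$, the symmetric statement holds with falling registers. Meeting of ranges is also transitive. For instance, if $i,j,l$ rise and the range of $j$ meets the other two, then $r^0_i<r^1_j<r^2_l$ and $r^0_l<r^1_j<r^2_i$.

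The registers therefore fall into \emph{groups} that occupy disjoint intervals. A group is of one of three kinds. It has a single constant value; or it is rising, with all its values in $r^a$ below all its values in $r^{a+1}$; or it is falling, with the reverse order.

On a constant group, let every $b^a$ equal $s(r^1)$. For a rising group, let $\beta$ be its largest value in $r^2$, and call
\[
s(\beta)+\beta,\quad s(\beta)+2\beta,\quad\dots,\quad s(\beta)+mN\beta
\]
its \emph{fresh values}. On this group put $b^0=s(r^1)$. Fill $b^1,\dots,b^N$ with fresh values, so that each tuple is ordered like $r^1$ and lies entirely above the preceding one. For a falling group, let $\beta$ be its largest value in $r^1$, put $b^N=s(r^2)$, and fill $b^{N-1},\dots,b^0$ in the same way. In both cases $\beta>\ell$ by (L3). So $N\le G(s(\beta))$, and the fresh values lie strictly between $s(\beta)$ and $s(\beta+1)$.

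Each of the required stretches prescribes a map $x\mapsto x'$ on the values of the original pair and on 0. A value $x$ goes either to $s(x)$ or to a fresh value of its group. In each group, the values that go to fresh values, if there are any, are consecutive among the values of the pair, end with $\beta$, and are mapped in increasing order.

The map extends to a strictly increasing map on $\N$ provided that $y'-x'\ge y-x$ for consecutive values $x<y$. There are three cases.
\begin{itemize}
\item If neither $x'$ nor $y'$ is fresh, the inequality follows from (\ref{eq:s}).
\item If $y'$ is fresh, let $\beta$ belong to the group of $y$. Then $x'$ is a smaller fresh value of that group, or $x'\le s(\beta)$. Hence $y'-x'\ge\beta\ge y-x$.
\item If only $x'$ is fresh, then $x$ is the number $\beta$ of its group. Hence $y'-x'\ge s(y)-s(x+1)+1\ge y-x$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:pump}
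A task automaton with a scheme has a $G$-good run for every $G:\N\to\N$.
\end{lemma}

\begin{proof}
We may assume that $G$ is positive and nondecreasing. A \emph{$(d,G)$-stage} is an accepting run with a splitting and a family of pairwise compatible loops of depth at most $d$ such that:
\begin{enumerate}[({I}1)]
\item every half that lies in the interior of a loop of the family contains a loop of its own track from the family;
\item every task contains a loop of its own track from the family, or has at least $G(\ell)$ ticks, where $\ell$ is its level.
\end{enumerate}
A scheme is a $(\kappa,G)$-stage for every $G$, and a $(0,G)$-stage is a $G$-good run. So it suffices to turn a $(d,G\circ s)$-stage into a $(d-1,G)$-stage, where $s$ is given by (\ref{eq:s}).

In every maximal loop, replace the middle piece by $G(s(\ell))$ copies, where $\ell$ is the level of the loop. Change the register values on the first piece, on these copies and on the last piece by the stretches of Lemma~\ref{lem:repeat}. Apply $s$ to the register values everywhere else. The segments fit together by (L1) and that lemma. Every old time has a copy, so we obtain an accepting run. The copied phases split its tasks into halves.

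The new family consists of all copies of the non-maximal loops. They are loops, because strictly increasing maps preserve (L3). They are pairwise compatible and have depth at most $d-1$. Condition (I1) is inherited, since the interior of a non-maximal loop is copied as a whole.

To prove (I2), let $K$ be a task of track $c$ in the new run. Suppose first that $K$ contains a junction between two copies of a middle piece $[t_1,t_2]$ during which $c$ is not always busy. The phase of $c$ is the same at $t_1$ and $t_2$. If it is 1, then the old task at $t_1$ has its second half inside $(t_1,t_2)$. If it is 2, then the old task at $t_2$ has its first half inside $(t_1,t_2)$. In either case $K$ contains a copy of that half. By (I1), it contains a copy of a non-maximal loop of $c$.

In the remaining case, $K$ arises from a single old task $K_0$ by changing values and repeating middle pieces that lie within $K_0$. We are done if $K_0$ contains a non-maximal loop of $c$, so suppose that it does not. By (I1), $K_0$ is not inside the interior of a maximal loop. It therefore contains a time that is interior to no maximal loop, and there the values were changed by $s$. So if $K_0$ has level $\ell$, then $K$ has level $s(\ell)$. By (I2), either $K_0$ already has $G(s(\ell))$ ticks, or it contains a maximal loop of $c$. In the second case, the middle piece of that loop was repeated $G(s(\ell))$ times, and each copy has a tick by (L2).
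\end{proof}

\section{Automata-based Decidability Result}

\begin{lemma}\label{lem:automaton}
From $\phi$ one can compute numbers $m,\kappa,C$, and for each $h$ a task automaton $\mathcal A_h$ with $m$ registers, $\kappa$ tracks and at most $C\pi_0^k$ states, with the following property. Every sketch gives an accepting run, and every accepting run gives a sketch, in such a way that the switches of size $n$ for gaps $(i,j)$ correspond to the tasks of level $j$ with $n-1$ ticks.
\end{lemma}

\begin{proof}
The automaton guesses a pattern and runs $\mathcal B$ on it. It keeps the cells of the current points in $2k$ registers and checks (S3) with its guards.

For (S2), it stores the \emph{region} of the current shadow tuple. This consists of the integer parts of the entries, and the order among their fractional parts and 0. The number of regions is at most $\pi_0^k$ times a constant depending on $k$. A step between two regions is allowed if some pair of short tuples in these regions is ordered as the pattern requires.

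Two tuples in the same region are related by a map that keeps integer parts and applies an order automorphism of $\Q\cap[0,1)$ to fractional parts. Such a map preserves the order, fixes the integers and preserves the relation $y<x+1$. So an allowed step can be taken from every tuple of its source region, and every allowed sequence of regions is realized by a shadow. The region also determines which points are low, and which low points have values in $P$.

For (S4), note that at most $2k$ episodes are in progress during a step. During that step, a certificate of rank $r\ge1$ has in progress either one certificate of rank $r-1$, or a switch with two such certificates and a cut. Unfolding this gives a tree of height $k$ with fewer than $2^k$ switches.

For every step, the automaton guesses these trees, the values of their cuts on the $2k$ points of the step, and the components that begin or finish there together with their starts or ends. The amount of this information depends only on $k$. The conditions on it can be checked step by step, except for the finiteness of switches, which is a B\"uchi condition.

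Finally, take $\kappa=2k\cdot2^k$ tracks and assign a free one to each switch as it begins. The track is busy strictly between $s_0$ and $s_n$, it ticks at $s_1,\dots,s_{n-1}$, and its register holds the upper entry of the gap. Only the regions depend on $h$.
\end{proof}

Now compute $m,\kappa,C$ by this lemma and $e$ by Lemma~\ref{lem:extract}. Then compute $h\ge1$ such that
\begin{equation}\label{eq:h}
\big((Cx^{k+1})^e+4\big)^k\le2^x-x-2\qquad\text{for all integers }x\ge p_h .
\end{equation}

\begin{lemma}
For this $h$, the formula $\phi$ is satisfiable iff $\mathcal A_h$ has a scheme.
\end{lemma}

\begin{proof}
Suppose that $\mathcal A_h$ has a scheme. By Lemma~\ref{lem:pump}, it has a $G$-good run for $G(j)=2k\pi_j$. The corresponding sketch satisfies the hypothesis of Lemma~\ref{lem:sound}, so $\phi$ is satisfiable.

Conversely, let $\phi$ be satisfiable and let $q$ be the number of states of $\mathcal A_h$. For $j\ge1$, put $n_j=(q(j+2))^e+1$. With $x=\pi_{j-1}$ we have $q\le Cx^k$, $j+2\le x$ and $\pi_j=2^x$. So (\ref{eq:h}) gives $(n_j+3)^k\le\pi_j-\pi_{j-1}-2$. By Lemmas~\ref{lem:complete} and~\ref{lem:automaton}, there is an accepting run in which every task of level $j$ has $(q(j+2))^e$ ticks. Lemma~\ref{lem:extract} gives a scheme.
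\end{proof}

Together with Lemma~\ref{lem:scheme}, this proves the first half of our example.

\begin{theorem}\label{thm:dec}
The satisfiability problem for $\CLTL(\T)$ is decidable.
\end{theorem}

\chapter{Undecidability Results}

\section{Future Remote Constraints}

\subsection{Introduction}

\begin{problem}
Given a $\CLRV(\T)$ formula $\phi$, does it have a model?
\end{problem}

We reduce from two-counter machines. Such a machine is a finite graph with an initial state and a target state. Each edge increments a counter, decrements a positive counter, or tests that a counter is zero. Both counters start at zero. It is $\Sigma^0_1$-complete to decide whether some run reaches the target \cite{Min67}. It is $\Sigma^1_1$-hard to decide whether some run visits the target infinitely often \cite{AH94}.

Fix a machine $\mathcal M$ with counters $c_1,c_2$. Add a third counter $c_3$, which is never changed, and insert a zero test of $c_3$ before every instruction. This affects neither problem.

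\subsection{Proof of Undecidability}

We construct a machine $\mathcal V$ without zero tests, whose transitions change each counter by at most 1. It has twelve counters $c_i,u_i,v_i,w_i$ for $i=1,2,3$, which start at zero and must stay nonnegative. Its first two transitions set each $u_i$ to 2. The three sums $c_i+u_i+v_i+w_i$ will always be equal, and we call their common value the \emph{total}.

Write $a\to b$ for a transition that decrements $a$ and increments $b$. For a counter $b$ with index $i$, let $\mathit{grow}(b)$ be a transition that increments $b$ and both counters $u_j$ with $j\ne i$. Let $\mathit{arrive}$ be a transition that changes no counter.

An increment of $c_i$ in $\mathcal M$ becomes $u_i\to c_i$, and a decrement becomes $c_i\to u_i$. A zero test of $c_i$ becomes the following \emph{test routine}, in which a star means any number of repetitions:
\[
\Big(\big(v_i\to w_i;\ \mathit{grow}(w_i)\big)^*;\ (w_i\to v_i)^*;\ u_i\to v_i\Big)^*;\quad
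(v_i\to u_i)^*;\quad \mathit{grow}(u_i);\quad \mathit{arrive}.
\]

\begin{lemma}\label{lem:weak}
Suppose that the test routine for $c_i$ starts with total $N\ge2$. Then it ends with total at most $2^N$, and equality is possible only if $c_i=0$. If it starts with $c_i=v_i=w_i=0$, then it can end with total $2^N$ and $v_i=w_i=0$.
\end{lemma}

\begin{proof}
We drop the index $i$. A round of the outer repetition decreases $u$ by 1 and at most doubles $v+w+1$. So it does not increase $2^u(v+w+1)$, which is initially at most $2^{u+v+w}=2^{N-c}$. When the outer repetition is left, we have
\[
u+v+w+1\le2^u(v+w+1)\le2^{N-c}.
\]
The final total is therefore at most $c+2^{N-c}$. For $N\ge2$ and $1\le c\le N$, this is less than $2^N$. If $c=v=w=0$ and every repetition is carried out as often as possible, the outer one ends with $v=2^N-1$ and $u=w=0$. The routine then ends with $u=2^N$.
\end{proof}

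Call the transitions $\mathit{grow}$ and $\mathit{arrive}$ \emph{moves}. A \emph{walk} for a run $e_1,e_2,\dots$ of $\mathcal V$ is a sequence $I_0,I_1,\dots$ of elements of $\T$ such that:
\begin{itemize}
\item $I_t^-=I_{t-1}^+$ if $e_t$ is a move, and $I_t=I_{t-1}$ otherwise;
\item $\Tow(I_t)$ holds if $t=0$ or $e_t$ is $\mathit{arrive}$.
\end{itemize}

\begin{lemma}\label{lem:walk}
In a run of $\mathcal V$ that has a walk, every completed test routine is executed with its counter equal to zero. Conversely, every finite or infinite run of $\mathcal M$ is simulated by a run of $\mathcal V$ that has a walk.
\end{lemma}

\begin{proof}
Let $N_j$ be the total after the $j$th test routine, and let $a_j$ be the left endpoint of the walk at that time. Put $N_0=2$ and $a_0=I_0^-$. The $a_j$ are strictly increasing towers, and the differences between consecutive towers increase. Hence $a_j-a_{j-1}\ge p_j-p_{j-1}$.

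The $j$th routine makes $N_j-N_{j-1}+1$ moves, each of length less than 1. Since all the quantities are integers,
\[
N_j-N_{j-1}\ge p_j-p_{j-1}.
\]
Assume by induction that $N_{j-1}=p_{j-1}$. Then $N_j\ge p_j=2^{N_{j-1}}$. By Lemma~\ref{lem:weak}, $N_j=p_j$ and the tested counter is zero.

Conversely, simulate a run of $\mathcal M$ using the last statement of Lemma~\ref{lem:weak} for every test. After $j$ tests the total is $p_j>j$. Every original instruction is preceded by a test, so $u_i$ is positive whenever $c_i$ has to be incremented. The $j$th routine makes $d+1$ moves, where $d=p_j-p_{j-1}$. Start the walk at $p_0$ and give each of these moves length $d/(d+1)$.
\end{proof}

It remains to describe runs with walks by a formula. We use one local variable $z$. The remote variables are a variable $o$, a variable for each transition of $\mathcal V$, and variables $x_c,y_c$ for each counter $c$ of $\mathcal V$. A transition \emph{holds} at a position if its variable equals $o$ there.

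Write $\mathit{move}$, $\mathit{arrive}$, $\mathit{inc}_c$ and $\mathit{dec}_c$ for the disjunctions of the transitions of these kinds, and $\mathit{idle}$ for the statement that no transition holds. Since remote constraints look forwards, we write the run backwards. The formula $\psi=\psi_1\wedge\psi_2\wedge\psi_3$ expresses the following properties.
\begin{enumerate}[(P1)]
\item The variable $o$ is constant. For some $n\ge1$, exactly one transition holds at each position before $n$, and none holds from $n$ on. The transitions at positions $n-1,\dots,0$ form a path from the initial state of $\mathcal V$ to the target. This is an ordinary LTL formula $\psi_1$ over equalities.
\item The values of $z$ at positions $n,\dots,0$ form a walk:
\begin{align*}
\psi_2=\G\Big(&\big(\mathit{move}\Rightarrow z^-=(\X z)^+\big)\wedge\big(\neg\mathit{move}\Rightarrow z\approx\X z\big)\\
&\wedge\big((\mathit{arrive}\vee\mathit{idle})\Rightarrow\Tow(z)\big)\Big).
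\end{align*}
\item No counter becomes negative:
\begin{align*}
\psi_3=\bigwedge_c\G\Big(&\big(\neg\mathit{inc}_c\Rightarrow x_c\approx o\big)\\
&\wedge\big(\mathit{dec}_c\Rightarrow(\neg(y_c\approx o)\wedge y_c\approx\XF x_c\wedge\neg(y_c\approx\XF y_c))\big)\Big).
\end{align*}
\end{enumerate}

In a model of $\psi$, the decrements of $c$ carry pairwise distinct values of $y_c$, all different from $o$. Each of these values occurs in $x_c$ at a later position. That position must be an increment of $c$, and it comes earlier in the run. So the decrements are matched injectively to earlier increments, and the path is a run. By Lemma~\ref{lem:walk}, $\mathcal M$ reaches the target.

Conversely, take a run of $\mathcal V$ that reaches the target and has a walk. Give the increments of $c$ distinct values of $x_c$, different from $o$. Give each decrement, as its value of $y_c$, the value of an earlier increment that has not yet been used. Set $x_c$ and $y_c$ to $o$ everywhere else. Writing this run and its walk backwards gives a model of $\psi$.

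So $\psi$ is satisfiable iff $\mathcal M$ can reach the target. Membership in $\Sigma^0_1$ follows from Theorem~\ref{thm:dec} and Theorem~\ref{thm:re} below.

\begin{theorem}\label{thm:future}
The satisfiability problem for $\CLRV(\T)$ is $\Sigma^0_1$-complete. It is $\Sigma^0_1$-hard already for formulae with one local variable.
\end{theorem}

\section{Past Remote Constraints}

With past remote constraints we can write the run forwards, and so it can be infinite. Position $t$ now carries the transition $e_{t+1}$ and the interval $I_t$.

Let $\psi_1'$ say that $o$ is constant, that exactly one transition holds at every position, and that these transitions form a path from the initial state that visits the target infinitely often. Let
\begin{align*}
\psi_2'=\Tow(z)\wedge\G\Big(&\big(\mathit{move}\Rightarrow z^+=(\X z)^-\big)\wedge\big(\neg\mathit{move}\Rightarrow z\approx\X z\big)\\
&\wedge\big(\mathit{arrive}\Rightarrow\Tow(\X z)\big)\Big),
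\end{align*}
and obtain $\psi_3'$ from $\psi_3$ by replacing $\XF$ with $\XF^{-1}$.

By the same matching argument, $\psi_1'\wedge\psi_2'\wedge\psi_3'$ is satisfiable iff $\mathcal V$ has a run with a walk that visits the target infinitely often. Such a run completes every test routine that it starts. By Lemma~\ref{lem:walk}, it exists iff some run of $\mathcal M$ visits the target infinitely often.

For the upper bound, the structure $\T$ is computable. So satisfaction of a given formula is an arithmetical property of a model, and the existence of a model is $\Sigma^1_1$.

\begin{theorem}\label{thm:past}
The satisfiability problem for $\CLRVP(\T)$ is $\Sigma^1_1$-complete. It is $\Sigma^1_1$-hard already for formulae with one local variable and no future remote constraints.
\end{theorem}

\section{A General Upper Bound}

We now show that no constraint system with decidable constraint LTL makes $\CLRV$ harder than $\T$ does. Fix a finite set $V$ of remote variables and a number $r\ge1$. A \emph{remote trace} is the trace of a model with respect to the formulae $x\approx\X^iy$ and $x\approx\XF y$, for $x,y\in V$ and $i\le r$. The next lemma rests on the observation, also behind the automata of \cite{DDG12}, that future obligations impose counting conditions only on a finite prefix.

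\begin{lemma}\label{lem:union}
Given $V$ and $r$, one can enumerate B\"uchi automata the union of whose languages is the set of remote traces.
\end{lemma}

\begin{proof}
Let $w$ be an $\omega$-word over the alphabet of remote traces. Join $(t,x)$ to $(t+i,y)$ whenever $w$ asserts $x\approx\X^iy$ at $t$. Call the connected components \emph{threads}, and let $\Var(\theta)$ be the set of variables occurring in a thread $\theta$. At most $r|V|$ threads are infinite.

A \emph{labelling} gives each thread a set $\Out(\theta)\subseteq V$, which is empty if $\theta$ is infinite. We require, for all $(t,x)\in\theta$, $y\in V$ and $i\le r$:
\begin{itemize}
\item $w$ asserts $x\approx\X^iy$ at $t$ iff $(t+i,y)\in\theta$;
\item $w$ asserts $x\approx\XF y$ at $t$ iff $y\in\Out(\theta)$ or $(t',y)\in\theta$ for some $t'>t$.
\end{itemize}
The \emph{type} of $\theta$ is $(\Var(\theta),\Out(\theta))$. A finite or infinite sequence of threads, or of types, is \emph{exact} if each $\Out$ set is the union of the later $\Var$ sets. A sequence of threads is \emph{spaced} if each thread starts more than $r$ positions after the previous one ends.

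The word $w$ is a remote trace iff it has a labelling whose threads can be partitioned into spaced, exact sequences. For one direction, put threads in the same sequence when they carry the same value. For the other, give different values to different sequences.

Let $S$ be a set of types. Call $Y\subseteq V$ \emph{$S$-renewable} if it is the union of the $\Var$ sets of an exact, possibly empty, sequence of types from $S$. This is decidable, as it is an emptiness question for finite and B\"uchi automata. Call $S$ \emph{closed} if the $\Out$ set of each of its types is $S$-renewable.

For $n\in\N$, call a thread \emph{early} if it starts before $n$, and \emph{late} otherwise. For closed $S$, let $L(n,S)$ be the set of words that have a labelling such that:
\begin{enumerate}[(i)]
\item every late thread has its type in $S$, and every type in $S$ occurs infinitely often;
\item the early threads can be partitioned into spaced sequences in which $\Out(\theta)=\Var(\theta')\cup\Out(\theta')$ for consecutive threads $\theta,\theta'$, and the last $\Out$ set is $S$-renewable.
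\end{enumerate}
There are at most $n|V|$ early threads. So $L(n,S)$ is effectively definable in monadic second-order logic.

Every remote trace lies in some $L(n,S)$. Take for $S$ the types that occur infinitely often, and take $n$ beyond the start of every thread of another type. The tails of the exact sequences show that $S$ is closed, and their early parts give (ii).

Conversely, let $w\in L(n,S)$. We build the required partition one sequence at a time. We first take the sequences in (ii), and after that always begin with the earliest unused thread. In each case the last $\Out$ set is $S$-renewable. So we can complete the sequence to a spaced, exact one with unused finite late threads of the appropriate types.

Between any two such choices, we pass over an unused thread of every type in $S$. This leaves infinitely many unused threads of each type for the next sequence. Every thread is eventually used, so $w$ is a remote trace.
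\end{proof}

Let $\phi$ be a $\CLRV(\D)$ formula, and choose $V$ and $r$ to cover its remote constraints. Regard $\phi$ as an LTL formula over its atomic formulae. For a language $L$ from Lemma~\ref{lem:union}, consider the words over the local atomic formulae that satisfy $\phi$ when paired with some word of $L$. They form an effectively $\omega$-regular set.

Any values of the local variables can be combined with any values of the remote ones. So $\phi$ is satisfiable iff, for some $L$, this set contains the trace of a model. If $\CLTL(\D)$ is decidable, then Lemma~\ref{lem:buchi} decides this for each $L$.

\begin{theorem}\label{thm:re}
Let $\D$ be an infinite constraint system with equality. If satisfiability of $\CLTL(\D)$ is decidable, then satisfiability of $\CLRV(\D)$ is in $\Sigma^0_1$.
\end{theorem}

\chapter*{Conclusion}
\addcontentsline{toc}{chapter}{Conclusion}

Keeping local and remote variables apart does not by itself preserve decidability. Over the system $\T$, constraint LTL is decidable, but its combination with future repetitions is $\Sigma^0_1$-complete and its combination with repetitions in both directions is $\Sigma^1_1$-complete. The first degree is the highest possible for a system with equality and decidable constraint LTL. The second is the highest possible for a computable system. Any generalization of the decidability theorem of \cite{Bha20} must therefore assume more about $\D$ than the decidability of $\CLTL(\D)$.

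The system $\T$ was designed for this purpose, and we do not know whether one of the commonly studied constraint systems behaves in the same way. We have also not determined the exact complexity of $\CLTL(\T)$.

Finally, our proof uses the growth of the towers in (\ref{eq:h}), where a distance between consecutive towers must dominate a polynomial in the smaller tower. It would be interesting to know whether constraint LTL remains decidable when the towers are replaced by the powers of two.

\end{document}
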